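# Beyond Minimax Rates: Exact Constants and a Phase Transition for Pareto Frontier Identification in Multi-Objective LLM Arenas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-objective arena spends one human vote whenever it compares two of its $K$ models on one of $d$ objectives. Shan, Ai and Ren (2026) showed that, under a Bradley–Terry model with gaps at least $\Delta$, finding the Pareto frontier with confidence $1-\delta$ takes $dK\Delta^{-2}\log(1/\delta)$ votes, up to logarithms. For algorithms that are correct at every positive gap, as their VB-EGE is, their lower bound has leading constant 4 and their upper bound has a constant above 2048. We determine the true constant for large arenas with small gaps at high confidence. It equals $8$ when $1\ll d\le K^{1-\gamma}$ for a fixed $\gamma>0$, and $(64+20\sqrt7)/21=5.567\ldots$ when $d\gg K$. The first lower bound comes from a Behrend-type antichain, and the second from disjoint groups of seven models. A new algorithm attains both constants for the $(1-\delta)$-quantile of its stopping time.

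## 1 Introduction

Arenas evaluate language models through pairwise human votes. When votes are separated by objective, the models worth keeping are those that no rival beats on every objective. Shan, Ai and Ren (2026) posed the problem of finding these models with few votes, and proved that their algorithm VB-EGE has the optimal rate up to logarithms.

Their upper and lower bounds still differ by a factor of more than 500, which matters when votes must be paid for. How much of this factor can be saved, and which arenas are hardest?

The answer depends on the shape of the arena. Put
$$L:=\log(1/\delta),\qquad T_0:=\frac{dKL}{\Delta^2},\qquad c_\star:=\frac{64+20\sqrt7}{21}=5.5673\ldots$$
Table 1 previews the results.

| Correctness required | Previous lower bound | Previous upper bound | New, $1\ll d\le K^{1-\gamma}$ | New, $d\gg K$ |
|---|---|---|---|---|
| At every positive gap | $4$ | above $2048$ | **exactly $8$** | **exactly $c_\star$** |
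| Only at gaps $\ge\Delta$ | $1$ | above $2048$ | in $[c_\star/4,\,2]$ | in $[1,\,c_\star/4]$ |

*Table 1: Minimax number of votes divided by $T_0$, in the regime of Definition 1.2.*

### 1.1 Problem formulation

Model $i\in[K]$ has an unknown score $\theta_{i,r}$ on objective $r\in[d]$. A query $(i,j,r)$ costs one vote. Given the past, $i$ wins it with probability $\sigma(\theta_{i,r}-\theta_{j,r})$, where $\sigma(a)=1/(1+e^{-a})$. The signed gaps and the strict Pareto frontier are
$$g_i(\theta):=\max_{j\ne i}\min_{r\in[d]}(\theta_{j,r}-\theta_{i,r}),\qquad \mathcal P(\theta):=\{i:g_i(\theta)\le0\}.$$

Fix $B>0$ and let $\kappa:=\sigma'(2B)<1/4$. The *range* of $\theta$ is $\max_{i,j,r}|\theta_{i,r}-\theta_{j,r}|$. Let $\Theta(\Delta)$ consist of the arrays with range at most $2B$ and $|g_i|\ge\Delta$ for all $i$. By Lemma A.1, this is the gap-separated class of Shan et al. Write $\Theta_+:=\bigcup_{\Delta>0}\Theta(\Delta)$.

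An algorithm $\mathsf A$ is *$\delta$-correct* on a class if, on each member, it stops and returns $\mathcal P(\theta)$ with probability at least $1-\delta$. Let $Q_{\theta,\alpha}(\mathsf A)$ be the $(1-\alpha)$-quantile of its number of votes $\tau$.

**Definition 1.1 (Minimax complexities).**
$$\mathbf Q^+_\alpha:=\inf_{\mathsf A\ \delta\text{-correct on }\Theta_+}\ \sup_{\theta\in\Theta(\Delta)}Q_{\theta,\alpha}(\mathsf A),\qquad
\mathbf Q:=\inf_{\mathsf A\ \delta\text{-correct on }\Theta(\Delta)}\ \sup_{\theta\in\Theta(\Delta)}Q_{\theta,\delta}(\mathsf A).$$

The algorithms may depend on $B$ and $\Delta$. Thus $\mathbf Q^+_\delta$ is the best worst-case cost compatible with the correctness guarantee of VB-EGE. The quantity $\mathbf Q$, which Shan et al. call $\mathbf Q_{B,d}(\Delta,\delta)$, permits errors whenever a gap is below $\Delta$.

**Definition 1.2 (Asymptotic regime).** All limits keep $B$ fixed and follow an arbitrary sequence of parameters with
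$$K\to\infty,\qquad K\Delta\le B,\qquad \log(Kd)=o(L),\qquad \delta\le\alpha\to0.$$

### 1.2 Our contributions

First, we prove the lower bound $(8-o(1))T_0$ for all $4\le d\le K^{1-\gamma}$. In the hard instances every model is on the frontier. Yet on almost every objective, almost every model belongs to many pairs in which that objective alone prevents domination.

Second, we show that such instances cease to be possible when $d\gg K$. The worst case then consists of groups with one leader each, and the hardest group size is seven.

Finally, we give an algorithm that matches both lower bounds. Because it controls the $(1-\delta)$-quantile, it must also be fast on rare runs in which its estimates mislead it. We show that, outside an event of probability $o(\delta)$, only boundedly many estimates are misleading, and that they can be repaired with $o(T_0)$ votes.

### 1.3 Related work

**Pareto set identification.** The closest work is Shan et al. (2026). The previous bounds in Table 1 are their Lemma B.14, Theorem 3.2 and Corollary 3.3; the last has constant $128/\kappa^2$. With vector rewards, Auer et al. (2016) and Kone et al. (2024) give gap-based bounds, and Crépon et al. (2024) attain the asymptotically optimal expected cost on each instance. We know of no earlier exact minimax constant for frontier identification.

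**Pure exploration from pairwise comparisons.** Goldberger and Rudi (2026) give an asymptotically optimal method for scalar top-$k$ identification. Groz et al. (2020) compute skylines under constant comparison noise. The preprint arXiv:2612.43351 studies objective-wise duels without a utility model. Our change of measure is that of Kaufmann et al. (2016), in the bounded-horizon form used by Shan et al.

**Optimal design and extremal constructions.** We use the theorem of Kiefer and Wolfowitz (1960). Our star design is of the classical treatment-versus-control type (Bechhofer and Tamhane, 1981). Building matchings from lattice points in convex position goes back to Behrend (1946) and Ruzsa and Szemerédi (1978), and Fischer et al. (2002) used related graphs to prove lower bounds on posets. We complete such a construction to an antichain by modular fingerprinting, a standard device in communication complexity (Kushilevitz and Nisan, 1997).

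## 2 Pilot–Verify–Audit (PVA)

PVA forms a cheap estimate of all scores and spends nearly all its votes verifying that estimate. Precise measurements are reserved for a small number of entries.

**Notation.** Fix $\varepsilon\in(0,1/24)$ and put $W:=1/(\kappa\sqrt\varepsilon)$. The *entries* are the numbers $x_{i,r}:=(\theta_{i,r}-\theta_{1,r})/\Delta$. For an array $z$ and a triple $e=(i,j,r)$, write $z_e:=z_{i,r}-z_{j,r}$.

### 2.1 Comparison designs

A *design* for a graph $H$ on $[K]$ assigns conductances $\omega\ge0$ to pairs of models so that the endpoints of each edge of $H$ have effective resistance at most 1. Its *weight* is the sum of the conductances.

**Lemma 2.1 (Two designs).**

(a) Every graph $H$ has a design supported on $H$ with weight at most $K-1$.

(b) A vertex-disjoint union of stars has a design of weight at most $c_\star K/8$, supported on pairs that lie in a common star.

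The proof is in Appendix A.2.

To *test* a graph $H_r$ on objective $r$, take such a design and compare each pair $e'$ exactly $\lceil N\omega_{e'}\rceil$ times, where
$$N:=\frac{8L}{(1-12\varepsilon)^2\Delta^2}.$$
Orient the compared pairs arbitrarily, and let $\bar Y_{e'}$ be the win rate of the first model. For $e=(i,j,r)$ with $\{i,j\}\in H_r$, let $f^e$ be the unit electrical flow from $i$ to $j$, and set
$$\hat x_e:=\sum_{e'}f^e_{e'}\,\frac{4\bar Y_{e'}-2}{\Delta}.$$

### 2.2 Audits and certificates

To *measure* entry $(i,r)$ at level $\ell$, compare $i$ with model 1 on objective $r$ exactly $\lceil \ell L/\Delta^2\rceil$ times. Clip the win rate to $[\sigma(-2B),\sigma(2B)]$, apply $\sigma^{-1}$, and divide by $\Delta$. The entries of model 1 are known to be zero.

PVA maintains an estimate $z$ of $x$. An *audit* measures an entry at level $(\kappa\varepsilon)^{-2}$. If the result differs from the current estimate by more than $2\varepsilon$, it replaces that estimate, and we call this a *correction*. No entry is audited twice.

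A triple $e$ becomes permanently *certified* once one of the following holds:

- (C1) $z_e>2W$;
- (C2) both of its entries have been audited and $z_e>6\varepsilon$;
- (C3) it has been tested and $\hat x_e\ge1-10\varepsilon$.

Model $i$ is *resolved as dominated* if, for some $j$, all $d$ triples $(j,i,r)$ are certified. It is *resolved as Pareto* if, for every $j\ne i$, some triple $(i,j,r)$ is certified.

Given $z$, let the *rival* $j(i)$ attain the maximum in $g_i(z)$, and let $r(i,j)$ minimize $z_{j,r}-z_{i,r}$. The *support* of $i$ is
$$S(i):=\{(i,r),(j(i),r):r\in[d]\}\ \cup\ \{(j,r(i,j)):j\ne i\}.$$
It contains at most $2d+K$ entries. A *hub* is a model that is the rival of at least $\sqrt K$ models.

### 2.3 The four stages

**Algorithm 1 (PVA, in all-pairs mode or star mode).**

1. **Pilot.** Measure every entry at level $\varepsilon$ to initialize $z$.
2. **Preparation (star mode only).** Audit all entries of all hubs, and the entries $(i,r(i,j))$ and $(j,r(i,j))$ for all $i\ne j$. Recompute these sets and repeat until a pass makes no correction.
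3. **Verification.** Test a graph $H_r$ on each objective $r$.
   - In all-pairs mode, $H_r$ consists of all pairs with $|z_{i,r}-z_{j,r}|\le2W$. Use Lemma 2.1(a).
   - In star mode, $H_r$ consists of the pairs $\{i,j(i)\}$ with $g_i(z)>0$ and $z_{j(i),r}-z_{i,r}\le2W$. Use Lemma 2.1(b).

   *Flag* each objective that has a tested triple with $|\hat x_e-z_e|>4\varepsilon$. Audit all entries of the flagged objectives.
4. **Clean-up.** While some model is unresolved, choose one such model $i$ and audit $S(i)$. After any correction, audit all entries of that objective. If a pass makes no correction and leaves $i$ unresolved, run VB-EGE afresh with error tolerance $\delta/2$ and return its answer. Once all models are resolved, return those resolved as Pareto.

In star mode, $H_r$ is indeed a disjoint union of stars. If $g_i(z)>0$, then $j(i)$ is undominated in $z$, since a model dominating it would have a larger margin over $i$. In both modes, every pair compared in a test satisfies $|z_e|\le2W$.

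## 3 Theoretical guarantees

The statements below hold in the regime of Definition 1.2, with $\gamma\in(0,1)$ fixed.

### 3.1 Upper bound

**Theorem 3.1 (Quantile upper bounds).**

(a) If $d\to\infty$, then $\mathbf Q^+_\alpha\le(8+o(1))T_0$ and $\mathbf Q\le(2+o(1))T_0$.

(b) If $d/K\to\infty$, then $\mathbf Q^+_\alpha\le(c_\star+o(1))T_0$ and $\mathbf Q\le(c_\star/4+o(1))T_0$.

(c) If $\log(1/\alpha)=o(L)$, then $\mathbf Q^+_\alpha\le(8+o(1))T_0$ with no condition on $d$.

The proof is in Appendix A.2. The saving in (b) comes from a count. Certifying all frontier models takes at most $K^2$ inequalities, which is negligible against $dK$ when $d\gg K$. Only the dominated models remain expensive, and their certificates form stars.

### 3.2 Lower bound

**Theorem 3.2 (Minimax lower bounds).**

(a) If $d\ge2$, then $\mathbf Q^+_\alpha\ge(c_\star-o(1))T_0$.

(b) If $4\le d\le K^{1-\gamma}$, then $\mathbf Q^+_\alpha\ge(8-o(1))T_0$.

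(c) If $d\to\infty$ and $d\le K^{1-\gamma}$, then $\mathbf Q\ge(c_\star/4-o(1))T_0$.

Appendix A.2 contains the proof. In (a), a leader with $n-1$ followers at distance $\Delta$ gives the constant
$$\phi(n):=\frac{4(n-1)}{n}\left(\frac{\sqrt n+2}{\sqrt n+1}\right)^2. \tag{1}$$
This equals 4 at $n=2$ and tends to 4 as $n\to\infty$, which is the instance used by Shan et al. Its maximum over integers is $\phi(7)=c_\star$.

In (b), the frontier can be changed by moving either of many pairs of scores toward each other, by $\Delta/2$ each. There are so many such pairs that comparing them directly gives almost no advantage.

Combining the two theorems gives our main result.

**Corollary 3.3 (Exact minimax constants).** As $K,d\to\infty$,
$$\mathbf Q^+_\delta=(1+o(1))\,\frac{dK}{\Delta^2}\log\frac1\delta\times\begin{cases}8,& d\le K^{1-\gamma},\\[1mm] \dfrac{64+20\sqrt7}{21},& d/K\to\infty.\end{cases}$$
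For fixed $d\ge4$, we have $\mathbf Q^+_\alpha=(8+o(1))T_0$ whenever $\log(1/\alpha)=o(L)$.

Theorem 3.2(c) also shows that the lower bound of Shan et al. on $\mathbf Q$ is not sharp. By Theorem 3.1(a), when $d\to\infty$ it cannot be raised by more than a factor of $2+o(1)$.

## 4 Limitations and future work

First, the results are asymptotic and require $\log(Kd)=o(\log(1/\delta))$. The audit constants are large, and we make no claim about performance at the size of current arenas.

Second, PVA takes $B$ and $\Delta$ as inputs, whereas VB-EGE needs neither. The lower bounds hold even when both are known.

Third, several exact constants remain open: that of $\mathbf Q$, that of $\mathbf Q^+_\delta$ for bounded $d$, and that of $\mathbf Q^+_\delta$ in the window $K^{1-o(1)}\le d\le O(K)$.

## Appendix A Technical proofs

### A.1 Supporting results

#### A.1.1 Properties of the gaps

**Lemma A.1 (The gap-separated class).** The smallest classification gap of Shan et al. equals $\min_i|g_i|$.

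*Proof.* Let $M(i,j):=\max_r(\theta_{i,r}-\theta_{j,r})$. Their gap is $g_i$ for a dominated model. For a frontier model it is
$$\min_{j\ne i}\big\{M(i,j)\wedge[M(j,i)^++g_j^+]\big\},$$
and here $\min_{j\ne i}M(i,j)=|g_i|$. The bracket is at least $|g_j|$: this is clear if $j$ is dominated, and otherwise $M(j,i)\ge|g_j|$. So the gap of $i$ lies between $\min_j|g_j|$ and $|g_i|$. ∎

**Lemma A.2 (Supports control gaps).** If $|z-x|\le3\varepsilon$ on $S(i)$, then $|g_i(z)-g_i(x)|\le6\varepsilon$.

*Proof.* We have
$$g_i(x)\ge\min_r(x_{j(i),r}-x_{i,r})\ge g_i(z)-6\varepsilon,$$
$$g_i(x)\le\max_{j\ne i}(x_{j,r(i,j)}-x_{i,r(i,j)})\le g_i(z)+6\varepsilon.\qquad∎$$

#### A.1.2 High-probability analysis of PVA

Call an entry *bad* if its pilot error exceeds $\varepsilon$. Call an objective *noisy* if one of its tested triples has $|\hat x_e-x_e|>2\varepsilon$. Let $s:=\lceil2/(\kappa^2\varepsilon^3)\rceil$, which is a constant.

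**Lemma A.3 (Few misleading estimates).** Uniformly over $\theta\in\Theta_+$, the following hold together with probability $1-o(\delta)$:

- (E1) all pilot errors are at most $W$, and all audit errors are at most $\varepsilon$;
- (E2) at most $s$ entries are bad;
- (E3) every tested triple has $|\hat x_e-x_e|<1-10\varepsilon$;
- (E4) at most $s$ objectives are noisy.

*Proof.* Generate one potential audit for every entry in advance. The map $\sigma^{-1}$ is $\kappa^{-1}$-Lipschitz on the clipping interval. By Hoeffding's inequality, a measurement at level $\ell$ therefore errs by more than $t$ with probability at most $2\delta^{2\kappa^2\ell t^2}$.

Recall that $Kd=\delta^{-o(1)}$. Thus (E1) fails with probability at most $4Kd\delta^2=o(\delta)$. Pilot errors are independent, so (E2) fails with probability at most $(2Kd\,\delta^{2\kappa^2\varepsilon^3})^s\le\delta^{4-o(1)}$.

Now condition on pilot and audit values satisfying (E1). Every pair $e'$ compared in a test has $|x_{e'}|\le4W$. The unit flow satisfies
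$$\sum_{e'}f^e_{e'}x_{e'}=x_e,\qquad \sum_{e'}\frac{(f^e_{e'})^2}{\omega_{e'}}\le1,\qquad\sum_{e'}|f^e_{e'}|\le K.$$
The second sum is the effective resistance. The third bound holds because an electrical flow is acyclic, and hence a mixture of simple paths.

Since $|4\sigma(a)-2-a|\le|a|^3/12$, the bias of $\hat x_e$ is at most $6KW^3\Delta^2\le6W^3B^2/K$. This is eventually below $\varepsilon$. Hoeffding's inequality then gives
$$\mathbb P(|\hat x_e-x_e|\ge t+\varepsilon)\le2e^{-N\Delta^2t^2/8}=2\delta^{t^2/(1-12\varepsilon)^2}. \tag{2}$$

For $t=1-11\varepsilon$ the exponent is a constant greater than 1, so a union bound gives (E3). For $t=\varepsilon$, we find that each objective is noisy with probability at most $K^2\delta^{\varepsilon^2}$. Different objectives are conditionally independent, so (E4) fails with probability at most $(dK^2\delta^{\varepsilon^2})^s$. This is $o(\delta)$ because $s\varepsilon^2>8$. ∎

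#### A.1.3 Change-of-measure tools

A *move* $(r,h)$, with $h\in\mathbb R^K$, adds $\Delta h$ to the scores on objective $r$.

**Lemma A.4 (Many moves force many votes).** Let $\theta\in\Theta(\Delta)$, and let $\mathcal M$ be a finite family of moves. Suppose each move produces an array $\lambda$ of range less than $2B$ with $g_i(\lambda)g_i(\theta)\le0$ for some $i$. Suppose also that
$$\sum_{h:(r,h)\in\mathcal M}(h_i-h_j)^2\le c\qquad\text{for all }i,j,r.$$
Then
$$\mathbf Q^+_\alpha\ge(1-o(1))\frac{8|\mathcal M|L}{c\Delta^2}.$$
If all the arrays $\lambda$ lie in $\Theta(\Delta)$, the same bound holds for $\mathbf Q$.

*Proof.* Take an algorithm that is $\delta$-correct on $\Theta_+$, and a finite $T$ with $\mathbb P_\theta(\tau\le T)\ge1-\alpha$. Let $n_e$ be the expected number of queries of $e$ up to time $\tau\wedge T$ under $\theta$. Then $\sum_en_e\le T$.

Let $\lambda'\in\Theta_+$ have a frontier different from $\mathcal P(\theta)$. The event of returning $\mathcal P(\theta)$ by time $T$ has probability at least $1-\alpha-\delta$ under $\theta$, and at most $\delta$ under $\lambda'$. Write $\operatorname{kl}$ for binary relative entropy. Since $\sigma'\le1/4$, we have $\operatorname{kl}(\sigma(a),\sigma(b))\le(a-b)^2/8$. The chain rule and data processing give
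$$\frac18\sum_en_e(\lambda'_e-\theta_e)^2\ge\operatorname{kl}(1-\alpha-\delta,\delta)=(1-o(1))L. \tag{3}$$

Each $\lambda$ in the statement is a limit of such arrays $\lambda'$. To see this, shift all scores of model $i$ slightly, so that $g_i$ has sign strictly opposite to $g_i(\theta)$. Then perturb by a much smaller amount so that no objective has tied scores, which makes every gap nonzero.

Hence (3) holds for each $\lambda$. Summing over $\mathcal M$ gives $Tc\Delta^2/8\ge(1-o(1))|\mathcal M|L$. If $\lambda\in\Theta(\Delta)$, no perturbation is needed, and correctness on $\Theta(\Delta)$ suffices. ∎

#### A.1.4 Hard instances

**Lemma A.5 (Moves on groups of seven).** Take disjoint groups of seven models, each with one center and six leaves. For every leaf $u$ there is a vector $h^u$, supported on its group, whose maximum is at $u$, whose minimum is at the center, and for which $h^u_u>0$ and $h^u_u-h^u_{\rm center}=1$. Moreover,
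$$\sum_u(h^u_i-h^u_j)^2\le c_7:=\frac{48}{7c_\star}\qquad\text{for all }i,j\in[K].$$

*Proof.* Let $t:=1/(\sqrt7+2)$. Assign 1 to $u$, 0 to the center, and $t$ to the other five leaves. Subtract the mean within the group to obtain $h^u$.

For a model $i$ in a group, let $V_i\in\mathbb R^6$ list the values $h^u_i$ over that group's leaves. The squared distance between two leaves is $2(1-t)^2$. The squared distance between a leaf and the center is $1+5t^2$. Both equal $2(\sqrt7+1)^2/(\sqrt7+2)^2=c_7$.

The seven vectors $V_i$ thus form a regular simplex centered at zero, so $|V_i|^2=3c_7/7$. If $i$ and $j$ share no group, the sum is therefore at most $6c_7/7$. ∎

An integer array $y$ is an *antichain* if, for all $i\ne j$, some objective has $y_{i,r}>y_{j,r}$. In that case $g_i(y)\le-1$ for all $i$. A pair $(a,b)$ is *$r$-fragile* if $y_{a,r}=y_{b,r}+1$ and $y_{a,r'}\le y_{b,r'}$ for all $r'\ne r$.

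An *$\eta$-gadget* is an antichain of $n$ models, split into sides $\mathcal A$ and $\mathcal B$, together with an integer $D$ and sets $F_r\subseteq\mathcal A\times\mathcal B$ of $r$-fragile pairs. We require that each model lie in at most $D$ pairs of each $F_r$, and that
$$\sum_{r=1}^d|F_r|\ge(1-\eta)\frac{(D+1)dn}{2}. \tag{4}$$

**Lemma A.6 (Gadgets with few objectives).** An $\eta$-gadget exists for every $d\ge4$ and $\eta>0$.

*Proof.* Fix $D\ge3$ with $D>1/\eta$. Define a lattice and one of its cosets:
$$\Lambda:=\Big\{v\in\mathbb Z^d:\sum_rv_r=0,\ v_1+v_2\equiv0\ (\mathrm{mod}\ D)\Big\},$$
$$\Lambda':=\Big\{v\in\mathbb Z^d:\sum_rv_r=2-D,\ v_1+v_2\equiv1\ (\mathrm{mod}\ D)\Big\}.$$

Nonzero vectors of $\Lambda$ have entries of both signs. A vector $v\in\Lambda'$ has a negative entry because its sum is negative. It also has a positive entry. Indeed, either $v_1+v_2\ge1$, or $v_1+v_2\le1-D$ and the remaining entries sum to at least 1.

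Let the score vectors of $\mathcal B$ form a box of side $m$ in a basis of $\Lambda$, and let $\mathcal A:=\mathcal B+v^0$ for some $v^0\in\Lambda'$. By the previous paragraph, their union is an antichain.

Let $\mathbf e_r$ denote the standard basis. For $0\le t\le D-1$, the coset $\Lambda'$ contains
$$\mathbf e_r-t\mathbf e_3-(D-1-t)\mathbf e_4\quad(r\le2),\qquad \mathbf e_r-t\mathbf e_1-(D-1-t)\mathbf e_2\quad(r\ge3).$$
Let $F_r$ consist of the pairs $(a,b)$ whose difference is one of these $D$ vectors. Such pairs are $r$-fragile, and all degrees are at most $D$. As $m\to\infty$, the boundary of the box becomes negligible, so $|F_r|=(1-o(1))Dn/2$. This gives (4) for large $m$. ∎

**Lemma A.7 (Small gadgets with many objectives).** Fix $\eta>0$ and an integer $k\ge3$. For all large $d$, there is an $\eta$-gadget with $n=O_{k,\eta}(d^{1+2/k})$ models.

*Proof.* Fix a large integer $D$. For an integer $m$, put
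$$U:=[m]^k,\qquad X:=[Dm]^k\times[Dkm^2],\qquad v_u:=(u,|u|^2)\quad(u\in U).$$
For $p\in X$, write $p'$ for its first $k$ coordinates. Say that $p$ is *adjacent to* $q$ if $p-q=v_u$ for some $u\in U$.

At each point of $X$, place $D$ models of $\mathcal A$ and $D$ models of $\mathcal B$. Then $n=2D|X|=O(m^{k+2})$. We use three kinds of objectives.

*Ordering objectives.* Number the models $1,\dots,n$. On objectives 1 and 2, give model $i$ the scores $(i,-i)$, increased by $(n,n)$ if $i\in\mathcal B$. Two models on the same side each beat the other once. Every $\mathcal B$-model beats every $\mathcal A$-model on both objectives.

*Main objectives.* For $u\in U$, let $\ell_u(p):=2\langle u,p'\rangle-p_{k+1}$. On objective $u$, an $\mathcal A$-model at $p$ scores $2\ell_u(p)-2|u|^2+1$, and a $\mathcal B$-model at $q$ scores $2\ell_u(q)$. If $p-q=v_w$, the first score minus the second is
$$1-2|u-w|^2. \tag{5}$$
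This is 1 when $u=w$ and at most $-1$ otherwise.

*Fingerprint objectives.* A set $R\subseteq X$ defines an objective as follows. An $\mathcal A$-model at $p$ scores 2 if $p\in R$, and 0 otherwise. A $\mathcal B$-model at $q$ scores 3 if some point of $R$ is adjacent to $q$, and 1 otherwise. In every adjacent pair, the $\mathcal B$-model scores strictly higher.

Let $M$ be the least odd integer with $M^3>2Dkm^2$. We use the following sets $R$:

- all slices $\{p:p_j=c\}$ with $j\le k$;
- all coordinatewise residue classes of $X$ modulo each of $M$, $M+1$ and $M+2$.

Their number is at most $kDm+3(M+2)^{k+1}=O(m^{2(k+1)/3})=o(m^k)$.

To obtain an antichain, it remains to check that an $\mathcal A$-model at $p$ beats a $\mathcal B$-model at $q$ somewhere. There are three cases.

1. If $p$ is adjacent to $q$, use (5).
2. If $p'-q'\notin U$, then $p_j-q_j\notin[m]$ for some $j\le k$. No point of that slice through $p$ is adjacent to $q$, so the scores on its objective are 2 and 1.
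3. Otherwise, $Z:=p_{k+1}-q_{k+1}-|p'-q'|^2$ satisfies $0<|Z|<M^3$. The three moduli are pairwise coprime, so one of them does not divide $Z$. Modulo that number, $Z$ is unchanged as $p$ varies in its residue class. No point of the class is adjacent to $q$, and again the scores are 2 and 1.

Choose $m$ as large as possible subject to using at most $d$ objectives, and pad with copies of objective 2. Then $m^k=(1-o(1))d$, so $n=O(d^{1+2/k})$.

For $u\in U$, let $F_u$ consist of all pairs in $\mathcal A\times\mathcal B$ located at $(q+v_u,q)$ for some $q$. These pairs are $u$-fragile, with strict inequality on every other objective, and degrees are at most $D$. At least a fraction $(1-1/D)^{k+1}$ of the points $q\in X$ have $q+v_u\in X$. Hence $|F_u|\ge(1-1/D)^{k+1}Dn/2$. Taking the remaining sets $F_r$ empty gives (4), once $D$ and then $d$ are large. ∎

### A.2 Proofs of main results

#### A.2.1 Proof of Lemma 2.1

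(a) The Kiefer–Wolfowitz theorem states that a finite set of vectors spanning a $k$-dimensional space carries a probability distribution $\pi$ whose second-moment matrix $\Sigma$ is invertible on the span and satisfies $v^\top\Sigma^{-1}v\le k$ for every $v$ in the set. Apply it to the vectors $\mathbf e_i-\mathbf e_j$ with $\{i,j\}\in H$, so that $k\le K-1$. The conductances $\omega:=k\pi$ have Laplacian $k\Sigma$, and the required resistances are at most 1.

(b) Consider a star on $n$ models, and put $\nu:=\sqrt n$. Give each center–leaf pair conductance $a$ and each leaf–leaf pair conductance $b$, where
$$a:=\frac{\nu+2}{\nu(\nu+1)},\qquad b:=\frac a{\nu+1}.$$
Assign potential 1 to one leaf, 0 to the center, and $t:=1/(\nu+2)$ to the other leaves. Current is conserved at the other leaves, since $at=b(1-t)$. The current entering the center is $a(1+(n-2)t)=1$. So each center–leaf resistance is 1.

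The weight is $(n-1)a+\binom{n-1}2b=n\phi(n)/8$, with $\phi$ as in (1). The derivative of $\log\phi$ with respect to $\nu$ is
$$\frac2{\nu^2-1}-\frac4{\nu(\nu+2)}.$$
For $\nu>1$ it changes sign once, from positive to negative, at $\nu^2=4+2\sqrt3\in(7,8)$. Finally,
$$\phi(8)=\frac{22+12\sqrt2}7<5.5673<c_\star=\phi(7).$$
Hence $\phi(n)\le c_\star$ for all integers $n\ge2$. Summing over the stars proves the claim. ∎

#### A.2.2 Proof of Theorem 3.1

Work on the event of Lemma A.3, which eventually has probability at least $1-\delta/2$. Three facts hold throughout the run:

- every entry of $z$ is within $W$ of the truth;
- every entry that is audited, or is not bad, is within $3\varepsilon$ of the truth;
- only bad entries are corrected, so there are at most $s$ corrections.

**Correctness.** By these facts and (E3), each of (C1)–(C3) implies $x_e>0$. Every resolved model is therefore classified correctly. Both loops end, because each entry is corrected at most once and resolved models stay resolved. VB-EGE with tolerance $\delta/2$ is $(\delta/2)$-correct on $\Theta_+$, by Theorem 3.1 of Shan et al. Thus PVA is $\delta$-correct on $\Theta_+$.

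**Cost of the pilot and the tests.** From now on let $\theta\in\Theta(\Delta)$, so that $|g_i(x)|\ge1$ for all $i$. The pilot costs $(\varepsilon+o(1))T_0$. Rounding in the tests costs at most $dK^2=o(T_0)$. By Lemma 2.1, the tests cost at most
$$\frac{c+o(1)}{(1-12\varepsilon)^2}\,T_0,$$
with $c=8$ in all-pairs mode and $c=c_\star$ in star mode.

An audit costs $O(L/\Delta^2)$ votes, where constants may depend on $B$ and $\varepsilon$. Since $\varepsilon$ is arbitrary, it suffices to show that only $o(dK)$ entries are audited and that VB-EGE is never called.

**Facts common to both modes.** An objective that is not noisy and has no bad entry satisfies $|\hat x_e-z_e|\le4\varepsilon$ on all its tested triples. So at most $2s$ objectives are flagged. Audits of whole objectives therefore involve at most $3sK$ entries.

Suppose a clean-up pass for $i$ makes no correction. Then all of $S(i)$ is audited, and Lemma A.2 gives
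$$|g_i(z)|\ge1-6\varepsilon>6\varepsilon. \tag{6}$$
Rule (C2) now resolves $i$. Hence VB-EGE is never called.

**All-pairs mode.** At the start of a clean-up pass, each objective is either fully audited, or unflagged and unchanged since its test. Consequently every triple with $z_e\ge1-6\varepsilon$ is certified: by (C2) in the first case, and by (C1) or (C3) in the second.

An unresolved model therefore has $|g_i(z)|<1-6\varepsilon$. By (6), its pass must make a correction, so there are at most $s$ passes. In total $O(K+d)$ entries are audited, which is $o(dK)$ when $d\to\infty$.

**Star mode.** Preparation has at most $s+1$ passes, each auditing at most $d\sqrt K+2K^2$ entries. Let $z^0$ be the estimate when it ends, and define rivals, hubs and supports with respect to $z^0$.

Call $i$ *exceptional* if it has a bad entry, or if its rival is a non-hub with a bad entry. At most $s(1+\sqrt K)$ models are exceptional. For any other $i$, each entry of $S(i)$ is already audited or is not bad. These entries are never corrected later, and Lemma A.2 gives $|g_i(z^0)|\ge1-6\varepsilon$.

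If $g_i(z^0)<0$, the preparation audits resolve $i$ by (C2). If $g_i(z^0)>0$, every triple $e=(j(i),i,r)$ has $z^0_e\ge1-6\varepsilon$. It is certified by (C1) when $z^0_e>2W$. Otherwise it is tested, and it is certified by (C3) if $r$ is unflagged and by (C2) if $r$ is flagged.

Only exceptional models reach the clean-up. Each pass corrects an entry or resolves a model, so there are $O(\sqrt K)$ passes. In total $O(K^2+d\sqrt K)$ entries are audited, which is $o(dK)$ when $d/K\to\infty$. Since $\alpha\ge\delta$, this proves the bounds on $\mathbf Q^+_\alpha$ in (a) and (b).

**The bounds on $\mathbf Q$.** Run PVA with $N/4$ in place of $N$. The exponent in (2) is divided by 4. Statement (E4) still holds with probability $1-o(\delta)$, since $s\varepsilon^2/4>2$. Taking $t=2(1-11\varepsilon)$ replaces (E3) by $|\hat x_e-x_e|<2-21\varepsilon$.

Every certified triple now satisfies $x_e>-1$. So a model resolved as dominated has $g_i(x)>-1$, and a model resolved as Pareto has $g_i(x)<1$. On $\Theta(\Delta)$ both classifications are correct. The count of audits did not use (E3), and the leading cost is divided by 4.

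**Part (c).** Use all-pairs mode. By the proof of Lemma A.3, the probability that some entry is bad or some objective is noisy is at most
$$2Kd\,\delta^{2\kappa^2\varepsilon^3}+dK^2\delta^{\varepsilon^2}+o(\delta)=o(\alpha).$$
Outside this event, nothing is flagged and $|g_i(z)|\ge1-2\varepsilon$ for every $i$. All models are then resolved without any audit. ∎

#### A.2.3 Proof of Theorem 3.2

(a) Split the models into $\lfloor K/7\rfloor$ groups of seven and at most six singletons, and number these blocks consecutively. In block $l$, give the center (or the singleton) the score vector $2l\Delta(\mathbf e_1-\mathbf e_2)$. Give each leaf that vector minus $\Delta(1,\dots,1)$.

Leaves have $g_i=\Delta$, and all other models have $g_i\le-\Delta$. The range is $(2K/7+O(1))\Delta$, so for large $K$ the instance lies in $\Theta(\Delta)$.

Use the moves $(r,h^u)$ of Lemma A.5, for every objective $r$ and leaf $u$. After such a move, $u$ scores at least as high on $r$ as everyone in its group. It also beats each model outside its group on objective 1 or 2. Hence $g_u\le0$, and the range remains below $2B$. There are $(6/7-o(1))dK$ moves, so Lemma A.4 with $c=c_7$ gives $\mathbf Q^+_\alpha\ge(c_\star-o(1))T_0$.

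(b) Fix $\eta>0$. By passing to subsequences, we may assume that $d$ is constant or tends to infinity. In the first case use Lemma A.6. In the second use Lemma A.7, with $k$ so large that $(1+2/k)(1-\gamma)<1$. Either way, we obtain an $\eta$-gadget with $n=o(K)$ models.

Take $\lfloor K/n\rfloor$ copies, and add singletons to reach $K$ models. Translate these blocks by widely spaced integer multiples of $\mathbf e_1-\mathbf e_2$. The result is an antichain with the same fragile pairs inside each copy.

Next, replace every score by its rank among the distinct values on its objective. This preserves all equalities and strict inequalities, and integers that differed by 1 still differ by 1. Multiplying by $\Delta$ gives an instance $\theta\in\Theta(\Delta)$ of range at most $(K-1)\Delta$.

For each pair $(a,b)\in F_r$ in each copy, use the move $h=(\mathbf e_b-\mathbf e_a)/2$ on objective $r$. It makes $g_a\ge0$ and keeps the range below $2B$. For all $i\ne j$ and all $r$,
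$$\sum_h(h_i-h_j)^2=\frac{\deg_r(i)+\deg_r(j)+2\cdot\mathbf 1\{i,j\text{ are paired on }r\}}4\le\frac{D+1}2,$$
where $\deg_r(i)$ counts the selected pairs on objective $r$ that contain $i$.

By (4), there are at least $(1-\eta-o(1))(D+1)dK/2$ moves. Lemma A.4 gives $\mathbf Q^+_\alpha\ge8(1-\eta-o(1))T_0$, and $\eta$ was arbitrary.

(c) Repeat the construction of Lemma A.7, now with one $\mathcal A$-model and six $\mathcal B$-models at each point of $X$. Copy, translate and rank as in (b).

For a main objective $u$, group the $\mathcal A$-model at $q+v_u$, as center, with the six $\mathcal B$-models at $q$ in the same copy. These groups are disjoint and cover at least a fraction $(1-1/D)^{k+1}-o(1)$ of the models. On objective $u$, use the move $2h^b$ of Lemma A.5 for every leaf $b$.

After this move, $b$ exceeds its center by $\Delta$ on objective $u$, and by at least $\Delta$ on every other objective. So the center has signed gap at least $\Delta$.

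Every other model keeps a signed gap of at most $-\Delta$. Indeed, the antichain argument used objective $u$ only to show that a center beats its own leaves, and the other groups are untouched. The range is at most $(K+1)\Delta<2B$. Thus every resulting array lies in $\Theta(\Delta)$.

Lemma A.4 with $c=4c_7$ now gives
$$\mathbf Q\ge\Big((1-1/D)^{k+1}-o(1)\Big)\frac{c_\star}4\,T_0.$$
Since $D$ can be arbitrarily large, the claim follows. ∎
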